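# Verifying Quantized GNNs With Readout: The Accumulator Decides Between EXPTIME and NEXPTIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verification of quantized graph neural networks with global readout (ACR-GNNs) is known to be (co)NEXPTIME-complete when the bitwidth is part of the input. We determine the complexity when the number format is fixed, and when the bitwidth grows at a prescribed rate. For a fixed format, we classify all architectures that use a sum together with any Presburger-definable aggregations. Verification is EXPTIME-complete if every readout can be computed with finite memory, and (co)NEXPTIME-complete otherwise. For fixed-point arithmetic with an $a$-bit accumulator, we prove completeness for exponential time with $2^a\cdot\mathrm{poly}$ nondeterministic bits. The known theorem is the upper end of this scale. On undirected graphs, the scale collapses to (co)NEXPTIME from three bits on. All lower bounds hold for networks with two layers.

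## 1 Introduction

A graph neural network (GNN) updates a vector at each vertex by aggregating the vectors of its neighbours. With *global readout*, it also aggregates the vectors of all vertices (Barceló et al. 2020). Deployed networks are *quantized*, that is, they compute in a finite number format.

Without readout, verifying quantized GNNs is PSPACE-complete (Sälzer, Schwarzentruber, and Troquard 2025). Chernobrovkin, Sälzer, Schwarzentruber, and Troquard (2025) added readout. They proved that it is (co)NEXPTIME-complete to decide whether a specification is sufficient for, necessary for, or consistent with acceptance by the network.

Kuusisto and Lutz (2026, after Theorem 47) point out two restrictions of that theorem. Its lower bound needs a bitwidth that grows with the input, and its upper bound needs algebraic assumptions that exclude floating-point numbers. It therefore does not give the exact complexity for any single format, such as INT8 or FP16.

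**Contribution.** We refine the theorem into a classification with three parts.

First, we prove a dichotomy for fixed formats. An architecture may use any Presburger-definable aggregations, provided that some implementation of the sum is available locally and globally. Verification is EXPTIME-complete if all readouts are finite-state, and (co)NEXPTIME-complete otherwise. The further local aggregations have no influence. The main step shows that *every* Presburger-definable readout that is not finite-state can force two arbitrarily large sets to have the same size.

**Example 1.** Let all numbers be integers between $-127$ and $127$. If sums are computed in increasing order in a saturating accumulator of 8 or 32 bits, verification is EXPTIME-complete. It remains so if the layers may also take the rounded mean of the neighbours. It becomes (co)NEXPTIME-complete if they may take the rounded mean of all vertices, or if the global sum is computed exactly and clipped at the end.

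Second, we give the exact dependence on the bitwidth in fixed-point arithmetic. With an accumulator of $a$ bits, the search for a counterexample is complete for exponential time with $2^a\cdot\mathrm{poly}$ nondeterministic bits. This class is EXPTIME when $a$ is at most logarithmic in the input length. It is NEXPTIME when $a$ grows polynomially, which recovers the theorem of Chernobrovkin et al. for fixed-point numbers. The width of the stored numbers plays no role. For logarithmic bitwidth, the EXPTIME bound extends to sorted summation in any arithmetic, including floating point.

Third, we extend (co)NEXPTIME-completeness to undirected graphs, where it already holds with three bits.

**Outline.** Sections 2 and 3 define the networks, the logic and the problems. Section 4 proves the upper bounds. Section 5 proves the lower bounds and states the classification (Corollary 9). Section 6 treats undirected graphs. Appendix A contains the deferred proofs.

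**Related work.** The closest results outside GNN verification concern description logics. Tobies (2000) showed that $\mathcal{ALCQ}$ with cardinality restrictions is EXPTIME-complete for unary numbers, and NEXPTIME-hard for binary numbers or with inverse roles. Ahvonen et al. (2024) observed that sorted floating-point sums ignore multiplicities above a threshold. These two results anticipate our EXPTIME bound when the format is fixed and all aggregations are of this threshold kind. Tobies's use of inverse roles is also the idea behind our lower bound for undirected graphs.

Baader and Ecke (2017) and Baader, Bednarczyk, and Rudolph (2020) obtained NEXPTIME-completeness when all Presburger constraints on global cardinalities are available; see also Benedikt et al. (2026). We borrow their membership argument and the idea of generating large cardinalities from small ones. What we add is the characterization of the individual readouts that cause hardness.

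Our algorithm uses type elimination (Pratt 1979). This method handles Presburger modalities with nominals (Kupke, Pattinson, and Schröder 2022; Baader et al. 2025). In our setting no nominals are given, and we extract them from the monoid of the readout.

Bès (2013) showed that a non-recognizable cardinality relation defines a form of equicardinality in monadic second-order logic over linear orders. Proposition 14 is an analogue for Presburger-definable relations that needs no order and only existential set quantification. Classes with limited nondeterminism go back to Kintala and Fischer (1980).

## 2 Background

**Quantized numbers.** A *format* is a finite linearly ordered set $\mathbb K$ containing $0$ and $1$, with operations $\oplus,\otimes$ and an activation $\alpha:\mathbb K\to\mathbb K$. Its elements are stored in $n$ bits. Our general upper bounds assume no algebraic laws.

For lower bounds we use *standard* formats. Here $\mathbb K\subset\mathbb Q$ contains $0,1,2$ and is closed under negation, and $\alpha$ is ReLU. The operations are $x\oplus y=\mathrm{rd}(x+y)$ and $x\otimes y=\mathrm{rd}(xy)$, where $\mathrm{rd}:\mathbb Q\to\mathbb K$ is nondecreasing and fixes $\mathbb K$. We also require that $x\oplus y>0$ whenever $x+y>0$, and that $x\oplus x>x$ for $0<x<1$. The usual floating-point formats, with subnormals and saturating overflow, are standard.

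**Aggregators.** We write a multiset over $\mathbb K$ as a vector $h\in\mathbb N^{\mathbb K}$, and $e_k$ for the $k$-th unit vector. An *aggregator* is a function $\rho:\mathbb N^{\mathbb K}\to\mathbb K$.

- It is *semilinear* if each fibre $\rho^{-1}(k)$ is definable in Presburger arithmetic. Equivalently, each fibre is a finite union of *linear sets* $h+P\mathbb N^t$, with $P$ a matrix over $\mathbb N$ (Ginsburg and Spanier 1966).
- It is *finite-state* if $\rho=o_\rho\circ\mu_\rho$, where $\mu_\rho$ is a morphism from $\mathbb N^{\mathbb K}$ to a finite commutative monoid $M_\rho$ and $o_\rho:M_\rho\to\mathbb K$.
- It is *sum-like* if, on any multiset of zeros and $c$ ones, it returns $0$ for $c=0$, returns $1$ for $c=1$, and returns more than $1$ for $c\ge2$.

An aggregator is finite-state iff there are $T,p\geq 1$ such that
$$\rho(h+pe_k)=\rho(h)\quad\text{for all } h,k \text{ with } h_k\ge T. \tag{1}$$
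Indeed, the multiples of an element of a finite monoid are ultimately periodic. Conversely, given (1), take one counter for each $k$ that counts exactly up to $T$ and modulo $p$ afterwards. In particular, finite-state aggregators are semilinear.

**Example 2.** The *sorted sum* starts from $0$ and adds the elements with $\oplus$ in increasing order. Let $N=|\mathbb K|$. The $N$-th and $(N+N!)$-th iterates of any map $\mathbb K\to\mathbb K$ coincide, so (1) holds with $T=N$ and $p=N!$. Maximum and minimum are also finite-state.

In a standard format with rounding to nearest, the *exact sum* $\mathrm{rd}(\sum_k kh_k)$, the rounded mean and the median are semilinear. None of them is finite-state. On $(T+pt)e_{-2}+(T+pt')e_2$, each is negative for $t\gg t'$ and positive for $t'\gg t$, which contradicts (1). In a standard format, the sorted sum and the exact sum are both sum-like.

**Graphs.** A graph $G$ has a finite nonempty vertex set $V$, edges $E\subseteq V\times V$, and a value in $\mathbb K$ for each feature at each vertex. A *pointed graph* is a pair $(G,v)$ with $v\in V$.

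**ACR-GNNs.** An *architecture* $(\mathbb K,\Lambda,\mathcal R)$ consists of a format and two finite sets of aggregators, the *local aggregators* $\Lambda$ and the *readouts* $\mathcal R$. A layer applies each $\lambda\in\Lambda$ coordinatewise to the vectors of the successors of a vertex $v$, and each $\rho\in\mathcal R$ to the vectors of all vertices. A feedforward network maps the results and the old vector of $v$ to the new vector of $v$. Its neurons compute $\alpha(w_0\oplus w_1{\otimes} z_1\oplus\dots\oplus w_r{\otimes} z_r)$ under some fixed bracketing.

An *ACR-GNN* $\mathcal A$ is a sequence of layers, followed by the test whether a weighted sum of the final coordinates is at least $1$. We write $[\![\mathcal A]\!]$ for the set of accepted pointed graphs.

**Fixed-point arithmetic.** Let $0\le f\le n-3$ and $n\le a$, and put $\varepsilon=2^{-f}$ and $A=2^{a-1}-1$. The architecture $\mathrm{Fix}(n,f,a)$ has the standard format $\{i\varepsilon: i\in\mathbb Z,\ |i|<2^{n-1}\}$, with rounding to nearest. It has a single aggregator $\sigma$, used both locally and globally. This aggregator adds the elements in increasing order in an $a$-bit accumulator that saturates at $\pm A\varepsilon$, and then rounds.

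If the negative elements of $h$ total $-S^-\varepsilon$ and the positive ones total $S^+\varepsilon$, then
$$\sigma(h)=\mathrm{rd}\big(\varepsilon\,(S^+-\min(S^-,A))\big). \tag{2}$$
So $\sigma$ is sum-like. For $a=n$ it is the saturating sorted sum considered by Chernobrovkin et al.

## 3 Logic $q\mathcal L$

We use the logic of Chernobrovkin et al., with one operator for each aggregator.

**Syntax.** Expressions are given by
$$\vartheta::=k\mid x\mid\alpha(\vartheta)\mid\vartheta+\vartheta\mid k\times\vartheta\mid\lambda(\vartheta)\mid\rho(\vartheta),$$
where $k\in\mathbb K$, $x$ is a feature, $\lambda\in\Lambda$ and $\rho\in\mathcal R$. Local and global operators are distinct symbols. A formula $\varphi$ is a Boolean combination of atoms $\vartheta\ge k$, stored as a directed acyclic graph. We write $m$ for its number of nodes and $E(\varphi)$ for its set of subexpressions.

**Semantics.** Constants, features, $\alpha$, $+$ and $\times$ are evaluated in $\mathbb K$ at the current vertex. The expression $\lambda(\vartheta)$ applies $\lambda$ to the multiset of values of $\vartheta$ at the successors. The expression $\rho(\vartheta)$ applies $\rho$ to its values at all vertices. We write $[\![\varphi]\!]$ for the set of pointed graphs satisfying $\varphi$.

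### 3.1 Verification Tasks

Given $\mathcal A$ and $\varphi$, the three tasks ask:

- VT1 (sufficiency): is $[\![\varphi]\!]\subseteq[\![\mathcal A]\!]$?
- VT2 (necessity): is $[\![\mathcal A]\!]\subseteq[\![\varphi]\!]$?
- VT3 (consistency): is $[\![\varphi]\!]\cap[\![\mathcal A]\!]\ne\emptyset$?

The *existential problems* are satisfiability of formulas, satisfiability of ACR-GNNs, VT3, and the complements of VT1 and VT2. Writing one expression for each neuron turns $\mathcal A$ into an equivalent formula in polynomial time. So all five problems reduce to the first.

We consider two settings. In the first, the architecture is fixed. In the second, it is $\mathrm{Fix}(n,f,a)$, with $n,f,a$ given in unary. A *budget* is a nondecreasing function $b$, computable in time polynomial in its argument, with $3\le b(\ell)\le \ell+3$. A problem *under budget $b$* is its restriction to instances with $a\le b(\ell)$, where $\ell$ is the length of the instance.

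**Definition 3.** A language belongs to $\mathrm{EXP}[b]$ if there are an integer $c\geq 1$ and a deterministic Turing machine with the following property. For a word $\omega$, put $\ell=|\omega|+2$ and $g=\ell^c\,2^{b(\ell^c)}$. The machine halts within $2^{\mathrm{poly}(\ell)}$ steps on every input $\omega\#\xi$ with $\xi\in\{0,1\}^g$, and it accepts one of these inputs iff $\omega$ is in the language.

If $b(\ell)=O(\log \ell)$, all witnesses $\xi$ can be tried, so $\mathrm{EXP}[b]=\mathrm{EXPTIME}$. If $b(\ell)=\ell^{\Omega(1)}$, then $\mathrm{EXP}[b]=\mathrm{NEXPTIME}$. In between, $b(\ell)=\Theta(\log^2\ell)$ gives exponential time with $\ell^{O(\log\ell)}$ nondeterministic bits. Hardness always refers to polynomial-time many-one reductions.

## 4 Complexity Upper Bound

**Theorem 4.** *The existential problems have the following upper bounds on instances of length $\ell$.*

1. *For a fixed architecture with semilinear aggregators, they are in NEXPTIME. If all readouts are finite-state, they are in EXPTIME.*
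2. *For fixed-point arithmetic, they are decidable in deterministic time $2^{2^a\mathrm{poly}(\ell)}$. Under a budget $b$, they are in $\mathrm{EXP}[b]$. ReLU may be replaced by any activation computable in time exponential in $n$.*
3. *For sorted sums in any family of formats whose order and operations are computable in time $2^{O(n)}$, they are decidable in deterministic time $2^{2^{O(n)}\mathrm{poly}(\ell)}$. In particular, they are in EXPTIME when $n=O(\log\ell)$.*

The idea is that a finite-state readout can prevent only a few vertices from being copied. We guess these vertices and find the rest of the model deterministically.

### 4.1 Hintikka Sets

Fix a formula $\varphi$. A *Hintikka set* is a map $H:E(\varphi)\to\mathbb K$ that respects constants, $\alpha$, $+$ and $\times$. The set $\mathcal H$ of Hintikka sets has at most $2^{nm}$ elements, and each of them gives $\varphi$ a truth value.

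A *census* is a vector $\nu\in\mathbb N^{\mathcal H}$. It induces the multisets $\nu[\vartheta]=\sum_H\nu_H\,e_{H(\vartheta)}$. A census $y$ *serves* $H$ if $H(\lambda(\vartheta))=\lambda(y[\vartheta])$ for every local aggregation $\lambda(\vartheta)\in E(\varphi)$. The next lemma is proved in Appendix A.

**Lemma 5.** *The formula $\varphi$ is satisfiable iff there is a census $\nu$ such that:*

- *(C1) some $H\in\operatorname{supp}\nu$ makes $\varphi$ true;*
- *(C2) $H(\rho(\vartheta))=\rho(\nu[\vartheta])$ for all $H\in\operatorname{supp}\nu$ and all readouts $\rho(\vartheta)\in E(\varphi)$;*
- *(C3) every $H\in\operatorname{supp}\nu$ is served by some $y\le\nu$.*

### 4.2 Certificates for Finite-State Readouts

In a finite commutative monoid $M$, write $s'\preceq s$ if $s'\in s+M$. Write $s'\prec s$ if moreover $s\not\preceq s'$. The *height* of $M$ is the largest number of steps in a $\prec$-chain. A strict step in a product of monoids is strict in some coordinate. So the height of a product is at most the sum of the heights.

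Suppose that all readouts are finite-state, with monoids of height at most $\eta$. Define a monoid and a morphism $\gamma:\mathbb N^{\mathcal H}\to M$ by
$$M=\prod_{\rho(\vartheta)\in E(\varphi)}M_\rho,\qquad \gamma(\nu)=\big(\mu_\rho(\nu[\vartheta])\big)_{\rho(\vartheta)\in E(\varphi)}.$$
The height of $M$ is at most $m\eta$. For $s\in M$, call a Hintikka set $H$

- *$s$-compatible* if $H(\rho(\vartheta))=o_\rho(s_{\rho(\vartheta)})$ for all readouts $\rho(\vartheta)\in E(\varphi)$;
- *$s$-repeatable* if $s+k_H\,\gamma(e_H)=s$ for some integer $k_H\ge1$.

Condition (C2) says that all members of $\operatorname{supp}\nu$ are $\gamma(\nu)$-compatible.

**Lemma 6.** *If $\gamma(\nu)=s$, then at most $m\eta$ members of $\nu$, counted with multiplicity, are not $s$-repeatable.*

*Proof.* List the members as $H_1,\dots,H_N$. Put $\gamma_t=\gamma(e_{H_t})$ and $s_t=\gamma_1+\dots+\gamma_t$. Then $s_t\preceq s_{t-1}$, and at most $m\eta$ of these steps are strict.

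Suppose that step $t$ is not strict. Then $s_{t-1}=s_{t-1}+\gamma_t+u$ for some $u\in M$. Adding $\gamma_t+\dots+\gamma_N$ gives $s=s+\gamma_t+u$, and hence $s=s+k\gamma_t+ku$ for all $k$. Since $M$ is finite, some $k\ge1$ satisfies $2k\gamma_t=k\gamma_t$. For this $k$,
$$s+k\gamma_t=s+2k\gamma_t+ku=s+k\gamma_t+ku=s.$$
So $H_t$ is $s$-repeatable. ∎

A *certificate* is a pair $(s,\kappa)$, where $s\in M$ and $\kappa$ is a census with at most $m\eta$ members, all $s$-compatible. For $F\subseteq\mathcal H$, say that $H$ is *$F$-served* if it is served by some $y+y'$ with $y\le\kappa$ and $y'\in\mathbb N^F$.

Let $F_0$ consist of the Hintikka sets that are both $s$-compatible and $s$-repeatable. Let $F_{t+1}$ consist of the members of $F_t$ that are $F_t$-served. This sequence reaches a limit $F_\infty$ after at most $|\mathcal H|$ rounds. The certificate is *valid* if:

- (V1) some member of $\operatorname{supp}\kappa\cup F_\infty$ makes $\varphi$ true;
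- (V2) $\gamma(\kappa+\nu')=s$ for some $\nu'\in\mathbb N^{F_\infty}$;
- (V3) every member of $\operatorname{supp}\kappa$ is $F_\infty$-served.

**Proposition 7.** *The formula $\varphi$ is satisfiable iff it has a valid certificate.*

*Proof.* Let $\nu$ satisfy (C1)–(C3), and put $s=\gamma(\nu)$. Write $\nu=\kappa+\nu'$, where $\kappa$ collects the members that are not $s$-repeatable. By Lemma 6 and (C2), the pair $(s,\kappa)$ is a certificate and $\operatorname{supp}\nu'\subseteq F_0$. If $\operatorname{supp}\nu'\subseteq F_t$, then every member of $\operatorname{supp}\nu$ is $F_t$-served by (C3), so $\operatorname{supp}\nu'\subseteq F_{t+1}$. Thus $\operatorname{supp}\nu'\subseteq F_\infty$, and (V1)–(V3) follow.

Conversely, let $(s,\kappa)$ be valid, with $\nu'$ as in (V2). For $t\ge1$, put
$$\nu=\kappa+\nu'+t\sum_{H\in F_\infty}k_He_H .$$
Its support is $\operatorname{supp}\kappa\cup F_\infty$, so (C1) holds. Repeatability gives $\gamma(\nu)=s$, so (C2) holds. Each member of the support is served by some $y+y'$ with $y\le\kappa$ and $y'\in\mathbb N^{F_\infty}$. Choose one such census for each member. For large $t$, all the chosen censuses are at most $\nu$, so (C3) holds. ∎

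### 4.3 Running Time

A certificate has $O(\log|M|+nm^2\eta)$ bits. Repeatability and (V2) can be checked by closure computations in $M$, with a number of monoid operations polynomial in $|M|$ and $|\mathcal H|$. The remaining work consists of $|\mathcal H|^{O(1)}$ tests of whether some $H$ is $F$-served.

If the local aggregators are finite-state, define a product monoid $M'$ and a morphism $\gamma'$ for them as above. Whether a census serves $H$ depends only on its image under $\gamma'$. To compute all images $\gamma'(y+y')$, start with $S=\{0\}$. For each member $H'$ of $\kappa$, with multiplicity, replace $S$ by $S\cup(S+\gamma'(e_{H'}))$. Then close $S$ under adding $\gamma'(e_{H'})$ for $H'\in F$. The number of operations is polynomial in $|M'|$, $|\mathcal H|$ and $m\eta$.

For semilinear local aggregators we use the following bound of Papadimitriou (1981). Consider $r$ linear equations in $t$ unknowns, whose coefficients and right-hand sides are integers of absolute value at most $D$. If they have a solution over $\mathbb N$, they have one with entries at most $t(rD)^{2r+1}$.

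*Proof of Theorem 4.* For the first claim of part 1, guess the support of $\nu$ and check (C1). Conditions (C2) and (C3) require exponentially many multisets to lie in given fibres. For each of them, guess a linear set of the fibre. What remains is an integer program of exponential size in $\nu$, the serving censuses, and the coefficients of the linear sets. By the bound above, a solution can be guessed and checked in exponential time.

Now let all readouts be finite-state. Then $\eta$ is constant and $|M|=2^{O(m)}$, so we can enumerate all certificates. To test whether $H$ is $F$-served, enumerate the $2^{O(m)}$ censuses $y\le\kappa$. Also enumerate the $2^{O(m)}$ ways to choose a linear set $h+P\mathbb N^t$ from the required fibre for each $\lambda(\vartheta)\in E(\varphi)$.

For each choice, the conditions $(y+y')[\vartheta]=h+Pz$ form a system of $O(m)$ equations. It has $2^{O(m)}$ unknowns, and its entries have absolute value $O(m)$. If it is solvable, it has a solution with entries at most $2^{\mathrm{poly}(m)}$. The right-hand side can then be reached from $0$ by adding columns one at a time, within a box of $2^{\mathrm{poly}(m)}$ points. Graph search in this box decides solvability. This proves part 1.

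For part 2, equation (2) shows that $\sigma(h)$ depends only on $\min(S^-,2A)$ and $\min(S^+,2A)$. Indeed, if $S^+\ge2A$, the result is $\max\mathbb K$. So we can use the monoid $\{0,\dots,2A\}^2$ with capped addition, whose height is $4A<2^{a+1}$. Certificates have $2^a\mathrm{poly}(\ell)$ bits. They can be checked in time $2^{\mathrm{poly}(\ell)}$, since $|M|,|M'|\le2^{2am}$. Guessing a certificate gives membership in $\mathrm{EXP}[b]$, and trying all of them gives the deterministic bound.

For part 3, use the counters with $T=N=|\mathbb K|$ and $p=N!$ from Example 2. Their product has $(N+N!)^N=2^{2^{O(n)}}$ elements and height at most $N^2$. Trying all certificates gives the stated bound. ∎

## 5 Complexity Lower Bound

Call an architecture *standard* if its format is standard, its aggregators are semilinear, and each of $\Lambda$ and $\mathcal R$ contains a sum-like aggregator.

**Theorem 8.** *The existential problems have the following lower bounds.*

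1. *For every fixed standard architecture, they are EXPTIME-hard. If some readout is not finite-state, they are NEXPTIME-hard.*
2. *For fixed-point arithmetic under any budget $b$, they are $\mathrm{EXP}[b]$-hard. This holds with $n=a$, and also with $n=3$.*

*For the problems about networks, two layers and a constant specification suffice.*

Together with Theorem 4, this gives our main result.

**Corollary 9.** *For a fixed standard architecture, VT1, VT2 and VT3 are EXPTIME-complete if all readouts are finite-state. Otherwise VT3 is NEXPTIME-complete, and VT1 and VT2 are coNEXPTIME-complete.*

*For fixed-point arithmetic under any budget $b$, VT3 is $\mathrm{EXP}[b]$-complete, and VT1 and VT2 are $\mathrm{coEXP}[b]$-complete.*

All lower bounds come from one reduction, which encodes the run of a Turing machine on a witness. The encoding is sound once each bit of the witness is stored at only one vertex. We enforce this by bounding the size of a set.

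### 5.1 Constraints

A *constraint* is a Boolean circuit whose inputs are comparisons $x\le k$, $\lambda(x)\le k$ and $\rho(x)\le k$, where $x$ is a feature. A graph *satisfies* the constraint if the circuit is true at every vertex. The next lemma is proved in Appendix A.

**Lemma 10.** *In a fixed standard architecture, and uniformly in $\mathrm{Fix}(n,f,a)$, a constraint $\Gamma$ can be turned in polynomial time into a two-layer ACR-GNN that accepts $(G,v)$ iff $G$ satisfies $\Gamma$. The same holds with "rejects" in place of "accepts".*

It thus suffices to prove hardness of constraint satisfiability. For VT3, take the accepting network and a valid specification. For VT2, take the same network and an unsatisfiable specification. For VT1, take the rejecting network and a valid specification.

A *set* is a feature that is constrained to take values in $\{0,1\}$. We name Boolean combinations of sets by fresh features, tied to their definitions by the constraint. Inclusions between sets are checked vertex by vertex.

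A sum-like local aggregator tests whether a vertex has no, one, or several successors in a set $X$. A sum-like readout tests $X=\emptyset$ and $|X|=1$. Using disjoint singletons, we can also require $|X|=c$ or $|X|\ge c$ for a constant $c$.

**Definition 11.** A *comparator of range $B$* is a constraint $\mathrm{Le}(X,Y)$ on two sets and some auxiliary features, without local aggregation, with two properties.

- Every graph that satisfies it has $|X|\le|Y|$.
- There are arbitrarily large $N$, called *admissible*, with the following property. For all subsets $X,Y$ of $N$ vertices with $|X|=|Y|\le B$, some choice of the auxiliary features satisfies the constraint.

Given a comparator of range at least $2^w$ and an integer $q\geq 1$, let $\mathrm{Card}_{q,w}(X)$ be the conjunction of
$$|Y_0|=1,\qquad Y_t\subseteq Y_{t+1},\qquad \mathrm{Le}(Y_{t+1}\setminus Y_t,\,Y_t)\qquad(0\le t<w),$$
$$X=X_1\cup\dots\cup X_q,\qquad \mathrm{Le}(X_t,Y_w)\qquad(1\le t\le q).$$
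Each copy of $\mathrm{Le}$ has its own auxiliary features. The constraint forces $|Y_t|\le2^t$, and hence $|X|\le q2^w$. Conversely, suppose that $|X|=q2^w$ and that the number of vertices is admissible. Then the constraint can be satisfied with subsets $Y_t,X_t$ of $X$ of sizes $2^t$ and $2^w$.

### 5.2 Building Comparators

**Lemma 12.** *The architecture $\mathrm{Fix}(n,f,a)$ has a comparator of range $A$.*

*Proof.* Require a feature $z$ to equal $\varepsilon$ on $X\setminus Y$, $-\varepsilon$ on $Y\setminus X$, and $0$ elsewhere. Require its global sum to be at most $0$. By (2), this says $|X\setminus Y|\le\min(|Y\setminus X|,A)$. Every $N$ is admissible. ∎

Now fix a standard architecture and a readout $\rho$ that is not finite-state. By quantifier elimination, the fibres of $\rho$ are Boolean combinations of linear inequalities and congruences. Let $r$ be the number of inequalities, and let $p\geq 1$ be a common multiple of the moduli. We have:

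> (P) For all $h,\Delta\in\mathbb Z^{\mathbb K}$, there are at most $rp$ integers $z$ such that $h+z\Delta$ and $h+(z+p)\Delta$ lie in $\mathbb N^{\mathbb K}$ and have different values under $\rho$.

Indeed, the two points satisfy the same congruences, so some inequality separates them. Each inequality changes its truth value at most once along the line, and so accounts for at most $p$ values of $z$.

**Lemma 13.** *There are distinct $i,j\in\mathbb K$ such that, for every $T$, some $h$ with $h_i\ge T+p$ and $h_j\ge T$ satisfies $\rho(h)\neq\rho(h-pe_i+pe_j)$.*

*Proof.* Suppose not. As there are finitely many pairs, one $T$ has the following property for all $i\ne j$. If $h_i\ge T+p$ and $h_j\ge T$, then moving $p$ units from coordinate $i$ to coordinate $j$ preserves $\rho$.

Consider the pairs $(h^0,k)$ where $h^0\in\mathbb N^{\mathbb K}$ has $h^0_k=0$ and all entries below $T+p$. There are finitely many. By (P), there is $T'\ge T$ such that all of them satisfy
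$$\rho(h^0+ze_k)=\rho(h^0+(z+p)e_k)\qquad\text{for all } z\ge T'.$$

Take any $h$ and $k$ with $h_k\ge T'$. While some coordinate other than $k$ is at least $T+p$, move $p$ units from it to $k$. These moves preserve $\rho$. They end in $h^0+ze_k$, with $(h^0,k)$ as above and $z\ge T'$. The same moves take $h+pe_k$ to $h^0+(z+p)e_k$. Hence $\rho(h)=\rho(h+pe_k)$. So (1) holds and $\rho$ is finite-state, a contradiction. ∎

A change in the value of $\rho$ does not determine a cardinality, since a line may contain several changes. We therefore make the graph exhibit as many changes as a line can have far from its ends. The first of them is then unique.

**Proposition 14.** *There is a single constraint that is a comparator of range $B$ for every $B$.*

*Proof.* Take $i,j$ from Lemma 13. A *segment* is a pair $(h^0,L)\in\mathbb N^{\mathbb K}\times\mathbb N$ with $h^0_i=h^0_j=0$. Its points are
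$$h(z)=h^0+(L-z)e_i+ze_j,\qquad 0\le z\le L.$$
Call $z$ a *$T$-break* of the segment if $T\le z\le L-p-T$ and $\rho(h(z))\ne\rho(h(z+p))$. Let $C(T)$ be the largest number of $T$-breaks on a segment. By Lemma 13 and (P), we have $1\le C(T)\le rp$. Since $C(T)$ is nonincreasing, there are $T_0$ and $C\ge1$ with $C(T)=C$ for all $T\ge T_0$.

*The constraint.* Take an auxiliary feature $u$, and let $W$ be the set of vertices where $u\in\{i,j\}$. This determines a segment: $h^0$ is the multiset of values of $u$ outside $W$, and $L=|W|$.

For a set $Z\subseteq W$, let $u_Z$ be a feature constrained to equal $j$ on $Z$, $i$ on $W\setminus Z$, and $u$ elsewhere. Its multiset of values is $h(|Z|)$. Define three constraints, with fresh auxiliary sets at each use.

- $\mathrm{Break}(Z)$ requires $Z\subseteq W$ and a set $P\subseteq W\setminus Z$ with
$$|P|=p,\qquad |Z|\ge T_0,\qquad |W\setminus(Z\cup P)|\ge T_0,\qquad \rho(u_Z)\ne\rho(u_{Z\cup P}).$$
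- $\mathrm{First}(Z)$ requires sets $Z=Z_1\subsetneq\dots\subsetneq Z_C$ that all satisfy $\mathrm{Break}$.
- $\mathrm{Le}(X,Y)$ requires sets $Z\supseteq X$ and $Z'\supseteq Y$ with $Z\setminus X=Z'\setminus Y$, together with $\mathrm{First}(Z)$ and $\mathrm{First}(Z')$ for the same feature $u$.

For $Z\subseteq W$, the constraint $\mathrm{Break}(Z)$ can be satisfied exactly when $|Z|$ is a $T_0$-break.

*Soundness.* The sizes $|Z_1|<\dots<|Z_C|$ are $T_0$-breaks of the segment, which has at most $C$ of them. So $|Z|$ is its least $T_0$-break. The same holds for $|Z'|$. Hence $|Z|=|Z'|$, and therefore $|X|=|Y|$.

*Admissible sizes.* Given $B$, take any $T\ge\max(T_0,2B)$ and a segment $(h^0,L)$ with $C$ many $T$-breaks. These are all of its $T_0$-breaks, so the least one, $z^*$, satisfies $T\le z^*\le L-T$. We show that $N=L+\sum_kh^0_k$ is admissible. This suffices, because $N\ge2T$.

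Let $X,Y$ be subsets of $N$ vertices with $|X|=|Y|\le B$. Choose $W\supseteq X\cup Y$ of size $L$. Let $u$ equal $i$ on $W$ and have the multiset $h^0$ outside $W$. Since $|X|\le z^*\le L-2B$, there is a set $U\subseteq W\setminus(X\cup Y)$ of size $z^*-|X|$. Put $Z=U\cup X$ and $Z'=U\cup Y$. Both have size $z^*$. Each extends within $W$ to a chain whose sizes are the $C$ breaks, so the constraint can be satisfied. ∎

### 5.3 Encoding Computations

**Proposition 15.** *Fix a deterministic Turing machine. Let a word $\omega$, numbers $q\geq 1$, $w$ and $t_0$ in unary, and a comparator of range at least $2^w$ be given. Put $g=q2^w$, and suppose that the machine halts within $2^{t_0}$ steps on all $\omega\#\xi$ with $\xi\in\{0,1\}^g$. Then one can construct in polynomial time a constraint that is satisfiable iff one of these inputs is accepted. The same holds for $g=0$, without a comparator.*

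*Proof.* We use the usual computation table. Assume that the machine has one tape and starts at position $0$. Assume also that it accepts by returning there, writing a blank and idling in an accepting state. Choose $d\ge2$, polynomially bounded, such that the running time and $|\omega|+1+g$ are at most $2^{d-2}$. The tape can then be taken circular, with positions modulo $2^d$.

The entries $\beta(t,j)$ of the table, for $0\le t,j<2^d$, come from a fixed alphabet. They obey a local rule
$$\beta(t,j)=\delta\big(\beta(t-1,j-1),\,\beta(t-1,j),\,\beta(t-1,j+1)\big).$$
The machine accepts iff $\beta(2^d-1,0)$ is a designated symbol $\mathsf{acc}$. Let $J$ be the interval of $g$ positions that hold $\xi$ in row $0$.

The constraint uses a set of vertices called *cells*. Using further sets as bits, each cell stores a *claim* $(t,j,\beta)$ and three symbols $\beta_{-1},\beta_0,\beta_1$. Its *colour* is $(t,j)\bmod 4$. We require:

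1. Some cell claims $(2^d-1,0,\mathsf{acc})$.
2. Each cell with $t>0$ has $\beta=\delta(\beta_{-1},\beta_0,\beta_1)$. For each $i\in\{-1,0,1\}$, it has a successor cell of colour $(t-1,j+i)\bmod4$, and all its successor cells of this colour claim $(t-1,j+i,\beta_i)$.
3. Each cell with $t=0$ has $\beta\in\{0,1\}$ if $j\in J$. If $j\notin J$, then $\beta$ is the initial symbol at position $j$.
4. If $g>0$, the set $X$ of cells with $t=0$ and $j\in J$ satisfies $\mathrm{Card}_{q,w}(X)$.

To express item 2, introduce a set for each colour, bit position and bit value. It contains the cells of that colour whose claim has that value at that position. Item 2 is a polynomial-size circuit in the bits of the cell and the tests for having a successor in these sets. The other items also have polynomial size.

Suppose that a graph satisfies the constraint. By items 1 and 2, every position occurs in a claim with $t=0$. By item 4, each of the $g$ positions in $J$ occurs with $t=0$ at exactly one cell. These cells define a word $\xi$. By item 3, all claims with $t=0$ are correct for the run on $\omega\#\xi$. By item 2 and induction on $t$, all claims are correct. So the run accepts.

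Conversely, take the table of an accepting run. Create one cell for each entry, with edges to the three entries that determine it. These three have distinct colours, so items 1–3 hold, and $|X|=g$. If $g>0$, add isolated non-cell vertices until the number of vertices is admissible. Then item 4 can be satisfied. ∎

*Proof of Theorem 8.* Proposition 15 with $g=0$ gives EXPTIME-hardness. A language in NEXPTIME has an exponential-time verifier with witnesses of length $2^w$, for a polynomial $w$. If some readout is not finite-state, Propositions 14 and 15 with $q=1$ therefore give NEXPTIME-hardness.

For part 2, take a language in $\mathrm{EXP}[b]$, with $c$ and $\ell$ as in Definition 3. Put
$$a=b(\ell^c),\qquad w=a-2,\qquad q=4\ell^c,\qquad f=0,$$
and choose any $n$ with $3\le n\le a$. Then $q2^w$ is the required witness length, and $2^w\le A$. Apply Lemma 12 and Proposition 15. Pad the resulting instance with dummy neurons or conjuncts to length at least $\ell^c$. Since $b$ is nondecreasing, the instance respects the budget. In all cases, Lemma 10 supplies networks with two layers. ∎

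**Remark 16.** Proposition 14 uses semilinearity only through (P). An analogue of (P), with $p=1$ and another constant bound, holds when the fibres of $\rho$ are Boolean combinations of polynomial inequalities. The reason is that a fixed polynomial changes sign boundedly often along any line. So NEXPTIME-hardness extends to all such readouts that are not finite-state, for example the rounded variance.

## 6 Undirected Graphs

Lemma 5 chooses the successors of each vertex independently, which is impossible when edges are symmetric. In that case the edges themselves can compare cardinalities, and the accumulator no longer matters.

**Theorem 17.** *On undirected graphs without loops, the existential problems for fixed-point arithmetic are NEXPTIME-complete under every budget. Hardness holds for every fixed standard architecture, in particular for $\mathrm{Fix}(3,0,3)$, and with two layers.*

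The upper bound is a translation into two-variable logic with counting. The lower bound replaces the comparator by a matching. Both proofs are in Appendix A.

## 7 Conclusion and Future Work

On directed graphs, the nondeterminism needed to verify a quantized GNN is governed by the memory of its readout. For a fixed standard architecture, finite memory gives EXPTIME, and every other semilinear readout gives NEXPTIME. Growing fixed-point accumulators realize the classes $\mathrm{EXP}[b]$ in between.

It remains to classify architectures that have no sum-like aggregator, and to find upper bounds for the polynomial readouts of Remark 16.

**Limitations.** Our aggregators are functions of multisets, so sums that depend on the storage order of the vertices are not covered. The deterministic running time is doubly exponential in the accumulator width, so the EXPTIME bound does not give a practical algorithm for 32-bit accumulators. The two sides of the dichotomy are different classes only if $\mathrm{EXPTIME}\neq\mathrm{NEXPTIME}$.

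## A Deferred Proofs

**Proof of Lemma 5.** In a model of $\varphi$, the values of the subexpressions at each vertex form a Hintikka set. Let $\nu$ count the vertices by their Hintikka sets. Then (C1) and (C2) hold. For (C3), choose one vertex with Hintikka set $H$, and let $y$ count its successors.

Conversely, given $\nu$, create $\nu_H$ vertices of *kind* $H$ for each $H$, and read their features from $H$. For each $H\in\operatorname{supp}\nu$, fix a census $y\le\nu$ that serves it. Give every vertex of kind $H$ exactly $y_{H'}$ successors of each kind $H'$.

By induction, each $\vartheta\in E(\varphi)$ has the value $H(\vartheta)$ at all vertices of kind $H$. Features are correct by construction. Constants, $\alpha$, $+$ and $\times$ are handled by the definition of a Hintikka set. Local aggregations are handled by the choice of $y$, and readouts by (C2). By (C1), some vertex satisfies $\varphi$. ∎

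**Proof of Lemma 10.** In a standard format, $0\otimes z=0$, $(\pm1)\otimes z=\pm z$ and $z\oplus0=z$. Each neuron below has at most two nonzero terms, counting the bias. So the bracketing is irrelevant.

To evaluate a comparison $z\le k$, first compute $y_0=\mathrm{ReLU}(z\oplus(-k))$. This is positive if $z>k$, and zero otherwise. Then compute $y_{t+1}=\mathrm{ReLU}(y_t\oplus y_t)$ from two copies of the previous neuron. A value in $(0,1)$ strictly increases, and a value of at least $1$ stays at least $1$. So after $|\mathbb K|$ steps, a positive $y_0$ has become at least $1$. In $\mathrm{Fix}(n,f,a)$, already $f$ steps suffice. For the final value $y$, the neuron $\mathrm{ReLU}(1\oplus(-y))$ returns the truth value of $z\le k$.

On bits, $\mathrm{ReLU}(1\oplus(-y))$ computes $\neg y$, and $\mathrm{ReLU}(y\oplus(-y'))$ computes $y\wedge\neg y'$. These gates form a complete basis. Nonnegative values are copied forward by $\mathrm{ReLU}(y)$. So the feedforward network of the first layer can output the bit that says that $\Gamma$ fails at the vertex.

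The second layer applies the sum-like readout to this bit and tests whether the result is at most $0$. It outputs the truth value of the test, or its negation. The classifier checks that this output is at least $1$. ∎

**Proof of Theorem 17.** *Upper bound.* Finite satisfiability for two-variable first-order logic with counting quantifiers is in NEXPTIME, even with numbers in binary (Pratt-Hartmann 2005). We reduce to it in polynomial time.

The sentence says that $E$ is symmetric and irreflexive. Unary predicates store the value of every subexpression at every vertex, as a sign and a binary magnitude in units of $\varepsilon$. Constants, ReLU, $+$ and $\times$ are checked by polynomial-size circuits, with one unary predicate for each gate. The sentence also says that the stored values make $\varphi$ true at some vertex.

Consider an aggregation of $\vartheta$ at a vertex $v$. In (2) we have $S^\pm=\sum_i2^ic_i^\pm$. Here $c_i^\pm$ counts the neighbours of $v$, or all vertices for a readout, at which $\vartheta$ has sign $\pm$ and magnitude bit $i$ equal to $1$. Each such count $c$ is the number of vertices $v'$ satisfying a quantifier-free formula $\psi(v,v')$.

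The aggregate depends only on $\min(S^\pm,2A)$, and $2A<2^a$. So it suffices to store, for each count $c$, a number $\hat c$ with $\hat c=c$ or $2^a\le\hat c\le c$. A circuit then computes the aggregate from these numbers.

Let the unary predicates $Q_0,\dots,Q_a$ hold the bits of $\hat c$. Take fresh binary predicates $R_0,\dots,R_a$, require them to be pairwise disjoint, and assert, for $0\le j\le a$,
$$\forall v\,\big(Q_j(v)\to\exists^{=2^j}v'\,R_j(v,v')\big),$$
$$\forall v\,\forall v'\,\big(R_j(v,v')\to Q_j(v)\wedge\psi(v,v')\big),$$
together with
$$\forall v\,\forall v'\,\Big(\psi(v,v')\wedge\neg Q_a(v)\to\bigvee_jR_j(v,v')\Big).$$
The first two families force $\hat c\le c$. The last sentence forces equality when $\hat c<2^a$. In every graph, all of them can be satisfied with $\hat c=\min(c,2^a)$. So the whole sentence has a finite model iff $\varphi$ has an undirected model without loops.

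*Lower bound.* Use the construction of Proposition 15 with $q=1$, but define $\mathrm{Le}(X,Y)$ as follows. For a fresh set $P$, require that:

- every vertex of $X$ has a neighbour in $P$;
- every vertex of $P$ has at most one neighbour in $X$ and at least one in $Y$;
- every vertex of $Y$ has at most one neighbour in $P$.

This forces $|X|\le|P|\le|Y|$, so the soundness proof is unchanged.

Given an accepting run, take the graph of its table and make the edges symmetric. The new neighbours of a cell in row $t$ lie in row $t+1$. Since $t+1\not\equiv t-1\pmod4$, item 2 still holds.

Choose the sets $Y_t$ and $X_1$ of $\mathrm{Card}_{1,w}$ among the cells, as in Section 5.1. Each copy $\mathrm{Le}(X',Y')$ then has $|X'|=|Y'|$. Take a bijection $\pi:X'\to Y'$ that fixes $X'\cap Y'$ pointwise. For each $v\in X'$, add a fresh non-cell vertex whose neighbourhood is $\{v,\pi(v)\}$, and let these vertices form the set $P$ of this copy. This satisfies the three requirements and affects no other part of the constraint. Lemma 10 gives a network with two layers. ∎
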